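# Three New Nodes Restore the Dyad Rate in Graphon Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

A graphon synthesis combines several network models with weights learned from one graph on $n$ nodes. When the truth lies outside the span of the models, the weights may be no more accurate than if there were $n$ observations, although the graph has $N=n(n-1)/2$ dyads. We ask whether forecasts of a new graph inherit this loss. We score a forecast of the graph on $m$ new nodes by its log loss per dyad, relative to the best weights. For $m=2$ the minimax regret is of order $\rho/n$ at edge density $\rho$. For every fixed $m\ge3$ it is of order $n^{-2}$. This holds with no smoothness assumption and at every density with diverging degree. The fast rate is attained by widening the posterior until it counts the graph as a suitable multiple of $n$ dyads. No forecast with independent dyads attains it, and neither does a posterior with the correct frequentist spread. We find the exact asymptotic minimax constant for every library of models. With $d$ weights the regret is asymptotically at least $\frac{m}{m-2}\cdot\frac{d}{2N}$, with equality exactly when all nodes carry the same information about the weights.

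## 1 Introduction

A graph on three new nodes can be forecast with far smaller regret than a single new edge. Papamichalis and Ruane (2025) combine known graphons, called agents, by an affine rule whose weights are fitted to one graph. Their variance identity splits the error of the weights into a term of order $1/N$ and a term of order $\kappa_1/n$, where $\kappa_1$ is a node-level moment of the misspecification. They evaluate the result on one fresh dyad. A graphon, however, is a model for whole graphs, so it is natural to ask how well a synthesis can forecast a fresh graph. Theorem 1 shows that for one dyad no method removes the node-level term. Theorem 2 shows that for three or more nodes it can be removed, uniformly over the truth. The reason is that $\kappa_1$ also measures the correlation between new dyads that share a node. A forecast that adds correlation of order $1/n$ recovers what the inaccurate weights lose, without estimating $\kappa_1$.

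The second result concerns the spread of the posterior over the weights, which is one way to supply that correlation. The posterior that counts the graph as $N$ independent dyads forecasts at the node rate. A posterior that counts it as $n/a$ dyads forecasts at the dyad rate if $a>2/(m-2)$, and at the node rate if $a<2/(m-2)$. The dyadic-robust covariance, which repairs interval coverage, is still too narrow for forecasting.

The third result (Theorem 3) is the exact minimax constant. For every library it is given by a convex program, which we solve for homogeneous libraries and for full blockmodel libraries. For a homogeneous library, arbitrary misspecification reduces the effective sample size from $N$ to exactly $N(1-2/m)$. We also characterize the libraries for which the program is solved by the maximum likelihood weights.

The nearest earlier work is Papamichalis and Ruane (2025), from which we take the synthesis, the one-graph design and the variance identity. Theorem 1(i) is the log-score form of their calculation. Their minimax result covers independent dyads only. Li and Le (2024) and Papamichalis and Ruane (2026) combine fitted models, with targets defined on the observed nodes. Graham, Niu and Powell (2021) prove that the node count is the effective sample size in nonparametric dyadic regression, and our lower bounds use hidden node effects as theirs do. The idea of offsetting estimation error by a small departure from the model comes from universal coding (Takeuchi and Barron 1998; Grünwald and Kotłowski 2010); see also Mourtada and Gaïffas (2022). For independent data it improves the constant of a parametric rate. Such rates, applied to node-disjoint subgraphs, give order $1/n$ here, whereas we obtain $n^{-2}$. Tempering under misspecification is studied by Grünwald and van Ommen (2017), and Labarthe (2026) finds empirically that it improves sequential link prediction. That posterior spread affects block forecasts of binary data while leaving one-step forecasts unchanged is classical; see Polson and Zantedeschi (2026). To our knowledge the change of rate between $m=2$ and $m=3$, the tempering threshold and the exact constant are new.

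Section 2 defines the forecasting problem and Section 3 states the results. Section 4 evaluates the constant for three kinds of library, and Section 5 discusses scope. All proofs are in the supplement.

## 2 Graph-level forecasts

**Agents and weights.** The agents are graphons $w_1,\dots,w_{d-1}$ on a common latent coordinate. Write $F=(1,w_1,\dots,w_{d-1})^\top$, $G=\int FF^\top$, $q_\beta=\beta^\top F$ and $\mathcal H=\{q_\beta:\beta\in\mathbb R^d\}$. We use $\|\cdot\|$ for $L_2$ norms and $|\cdot|$ for Euclidean norms.

**Assumption 1** (Library and density).

(a) $G$ is nonsingular.

(b) There are $\epsilon>0$ and a compact convex $\Theta\subset\mathbb R^d$ with $2\epsilon\le q_\beta\le1-2\epsilon$ for $\beta\in\Theta$. The set $K\subset\operatorname{int}\Theta$ is nonempty, compact and the closure of its interior.

(c) The known scale $\rho=\rho_n\in(0,1]$ satisfies $\rho\to\rho_0\in[0,1]$ and $n\rho\to\infty$.

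**Truth and design.** Let $\mathcal X$ be the set of all symmetric measurable $w:[0,1]^2\to[\epsilon,1-\epsilon]$. For an unknown $w\in\mathcal X$ we observe
$$U_1,\dots,U_n\overset{\text{iid}}{\sim}\mathrm{Unif}[0,1],\qquad A_{ij}\mid U\sim\mathrm{Bernoulli}\{\rho\,w(U_i,U_j)\}\ \text{ independently for } i<j.$$
The target is an independent graph $B$ generated in the same way on $m$ nodes with positions $V_1,\dots,V_m$. It has $M=\binom m2$ dyads. A subscript $e$ denotes evaluation at the positions of dyad $e$. Sums over $e\sim e'$ run over the $M(m-2)$ unordered pairs of distinct dyads sharing a node.

**Forecasts and regret.** For $q\in\mathcal X$ let $P_q$ be the law under which the $B_e$ are independent with means $\rho q_e$, and let $L_w(q)=-M^{-1}\mathbb E\log P_q(B)$. This loss does not depend on $m$. Let $\beta^\circ$ minimize $L_w(q_\beta)$ over $\Theta$ and put $q^\circ=q_{\beta^\circ}$. The class of truths is
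$$\mathcal W_n=\{w\in\mathcal X:\beta^\circ\in K\}.$$
Its members may be arbitrarily rough and need not be close to $\mathcal H$. A *forecast* $Q$ is a distribution for $B$ that depends measurably on $(U,A,V)$. Its regret and the minimax regret are
$$r_w(Q)=-M^{-1}\,\mathbb E\log Q(B)-L_w(q^\circ),\qquad R_{n,m}=\inf_Q\sup_{w\in\mathcal W_n}r_w(Q).$$
No edge at a new node is revealed to the forecaster.

**Score and node-level moment.** Put $v(q)=q(1-\rho q)$. The derivative in $q$ of the log likelihood of an outcome $a\in\{0,1\}$ is $\xi(a,q)=(a-\rho q)/v(q)$. Define
$$H=\rho^{-1}\mathbb E\big[\xi(A_{12},q^\circ_{12})^2F_{12}F_{12}^\top\big],\qquad g(x)=\int_0^1\Big(\frac{w-q^\circ}{v(q^\circ)}F\Big)(x,y)\,dy,\tag{1}$$
$$\Sigma_g=\int gg^\top,\qquad\kappa_1=\operatorname{tr}(H^{-1}\Sigma_g).$$
Thus $\kappa_1$ is the log-score version of the node-level moment of Papamichalis and Ruane (2025). It vanishes when $w\in\mathcal H\cap\mathcal W_n$.

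**Fitted weights and their mixtures.** Let $\hat\beta$ maximize over $\Theta$ the likelihood of $A$ with link probabilities $\rho q_\beta$, and put $\hat q=q_{\hat\beta}$. Let $\hat H=(N\rho)^{-1}\sum_{i<j}\xi(A_{ij},\hat q_{ij})^2F_{ij}F_{ij}^\top$, replaced by $G$ unless $\hat H\succeq\epsilon G/2$.

Fix a bounded symmetric random vector $z\in\mathbb R^d$ with identity covariance, such as a standardized truncated normal. For a positive semidefinite $\hat\Sigma=\hat\Sigma(U,A)$ of uniformly bounded norm, define
$$Q_{\hat\Sigma}=\mathbb E_z\,P_{q_\beta},\qquad\beta=\hat\beta+(n\rho)^{-1/2}\,\hat\Sigma^{1/2}z.\tag{2}$$
For large $n$ all these $q_\beta$ lie in $\mathcal X$. One dyad carries information $\rho H$, so $\hat\Sigma=a\hat H^{-1}$ gives the spread of a posterior based on $n/a$ independent dyads. That forecast needs only the agents' link probabilities, not the positions.

## 3 Theory

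We take up three questions: whether the node rate is forced for one dyad, which forecasts escape it for a larger graph, and how small the regret can be. Assumption 1 holds throughout, and $m$ is fixed as $n\to\infty$ unless stated otherwise.

### 3.1 One dyad: the node rate cannot be beaten

**Theorem 1** (One dyad).

(i) For every $m\ge2$, uniformly over $w\in\mathcal W_n$,
$$r_w(P_{\hat q})=\{1+o(1)\}\Big(\frac d{2N}+\frac{2\rho\,\kappa_1}{n}\Big).$$

(ii) $R_{n,2}\asymp\rho/n$. For every $m$, a forecast under which the dyads of $B$ are independent has worst-case regret at least $R_{n,2}$.

Part (ii) covers every method that reports one link probability per pair, inside or outside the span. The rate $\rho/n$ exceeds $n^{-2}$ by the factor $n\rho$, which is the order of the expected degree.

### 3.2 Three nodes: a wide posterior restores the dyad rate

For $m\ge3$ write $\gamma=2/(m-2)$.

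**Theorem 2** (Mixtures over the weights). Let $m\ge3$.

(i) Suppose $\sup_{w\in\mathcal W_n}\mathbb E\|\hat\Sigma-\Sigma\|_{\rm op}\to0$ for bounded nonrandom matrices $\Sigma=\Sigma(n,w)$. Then, uniformly over $\mathcal W_n$,
$$r_w(Q_{\hat\Sigma})=\frac\rho n\big\{2\kappa_1-(m-2)\operatorname{tr}(\Sigma\Sigma_g)+o(1)\big\}.$$

(ii) For $\hat\Sigma=a\hat H^{-1}$ with $a$ fixed, the worst-case regret is $O(n^{-2})$ if $a>\gamma$. It is of exact order $\rho/n$ if $0\le a<\gamma$.

(iii) If the hypothesis of (i) holds with $\Sigma=0$ or with $\Sigma=4\rho H^{-1}\Sigma_gH^{-1}$, the worst-case regret is of exact order $\rho/n$.

(iv) For every $n$, $R_{n,m}$ is nonincreasing in $m$. Hence $\sup_{m\ge3}R_{n,m}=O(n^{-2})$.

Because the synthesis is affine, every mixture (2) has the same link probabilities $\rho\hat q$. The improvement comes entirely from dependence between dyads.

The two cases of (iii) are the spread of the untempered posterior and the sampling covariance of $\hat\beta$, which dyadic-robust methods estimate. The latter fails because its gain is quadratic in $\Sigma_g$, while the loss is linear. The spread in (ii) does not shrink with $\Sigma_g$, so its gain is linear too. When $\Sigma_g=0$ the unnecessary width costs only $O(n^{-2})$.

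### 3.3 The exact constant: what misspecification still costs

Let $\mathcal L$ be the Hilbert space of symmetric functions in $L_2([0,1]^2)$. For $\beta\in K$ put $v_\beta=q_\beta(1-\rho_0q_\beta)$, and let $\Pi$ be the orthogonal projection onto the standardized span
$$\mathcal T_\beta=\{h/\sqrt{v_\beta}:h\in\mathcal H\}.$$
A symmetric function $\omega$ on $[0,1]^2$ with values in a Hilbert space has *wedge kernel* $k_\omega(x,y,y')=\langle\omega(x,y),\omega(x,y')\rangle$. A Hilbert–Schmidt operator $S$ on $\mathcal L$ can be written $Sh=\int s(x,y)h(x,y)\,dx\,dy$, with $s$ symmetric and $\mathcal L$-valued. Set $D(S)=\int k_s^2\in[0,\infty]$ and
$$d_m(\beta)=\min\Big\{\|S\|_{\rm HS}^2+\gamma D(S):\ \|h-Sh\|\le\|h-\Pi h\|\ \text{ for all }h\in\mathcal L\Big\}.\tag{3}$$

**Theorem 3** (Exact minimax regret). For every $m\ge3$,
$$\lim_{n\to\infty}2N\,R_{n,m}=\sup_{\beta\in K}d_m(\beta).$$

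In (3), $S$ is a linear smoother of the observed graph, and the constraint says that its bias never exceeds that of the best synthesis. The first term is its variance under independent dyads. The second is the cost of the correlation needed to cancel its node-level variance. Maximum likelihood corresponds to $S=\Pi$. The forecast that attains the bound smooths with a near-optimal $S$ and then tilts the product law by a statistic of adjacent dyads.

**Proposition 1** (Evaluating the constant). Let $\phi=(\phi_1,\dots,\phi_d)^\top$ be an orthonormal basis of $\mathcal T_\beta$ and let $\Omega(x)=\int\phi\phi^\top(x,y)\,dy$. Then
$$\frac m{m-2}\,d\ \le\ d_m(\beta)\ \le\ d+\frac2{m-2}\int\operatorname{tr}\{\Omega(x)^2\}\,dx.$$

(i) The left inequality is an equality if and only if $\Omega=I_d$ almost everywhere.

(ii) The right inequality is an equality, that is, $\Pi$ solves (3), if and only if every coordinate of $\{\Omega(x)+\Omega(y)\}\phi(x,y)$ lies in $\mathcal T_\beta$.

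The matrix $\Omega(x)$ is the standardized information carried by a node at position $x$. For truths in the span, Theorem 1(i) gives regret $d/(2N)$ to first order. Misspecification therefore costs a factor of at least $m/(m-2)$. The cost disappears for large targets: if $m_n\to\infty$, then Theorem 2(iv), Theorem 3 and the upper bound give $\limsup2NR_{n,m_n}\le d$.

## 4 Examples: three kinds of library

**Homogeneous libraries.** Suppose the law of $F(x,V_1)$ does not depend on $x$. Examples are the intercept alone, a balanced planted partition, and distance kernels on a torus. Then $\Omega=I_d$ for every $\beta$, and
$$R_{n,m}\sim\frac m{m-2}\cdot\frac d{2N}.$$
The intercept-only case of the lower bound shows where the factor comes from. Measure regret in units of $1/(2N)$, and let hidden node effects give adjacent dyads correlation $u/n$. They raise the estimation cost from $1$ to $1+2u$, and they let a joint forecast gain $u^2/\gamma$. The difference is largest at $u=\gamma$, where it equals $m/(m-2)$. For $m=2$ there are no adjacent dyads, and nothing offsets the cost.

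**Full blockmodel libraries.** Let $\mathcal H$ consist of all symmetric functions constant on the block pairs of a partition with proportions $p_1,\dots,p_k$. Then $\mathcal T_\beta=\mathcal H$, and we take normalized indicators as its basis. For $x$ in block $a$, $\Omega(x)$ is diagonal. It has one entry $1/p_a$, another $k-1$ entries $1/(2p_a)$, and zeros elsewhere. Condition (ii) holds, so
$$2N\,R_{n,m}\ \to\ \frac{k(k+1)}2+\frac{k+3}{2(m-2)}\sum_{a=1}^k\frac1{p_a}.$$
Small blocks do not affect the constant when the truth is in the span, but they dominate it under misspecification.

**An unbalanced planted partition.** Let the only agent be the indicator that two nodes share a block, with two blocks of unequal size. The within-block coordinate in condition (ii) is proportional to $p_a$ on block $a$, so it is not in the span. Both inequalities are strict, and the optimal smoother differs from maximum likelihood.

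## 5 Discussion

The effective sample size of one graph depends on what is being forecast. For a single new dyad the node-level term is unavoidable. For a new graph on at least three nodes it can be cancelled, and misspecification changes only the constant, by the amount in (3). A posterior spread chosen for interval coverage does not achieve this cancellation.

The results have four limitations. First, they concern the joint log score, and the mixtures of Theorem 2 improve neither the weights nor any score that sums over dyads. Second, the library is fixed and known, $\rho$ is known, and the rescaled probabilities stay away from zero and one. Third, when condition (ii) of Proposition 1 fails, our forecast attaining the exact constant may use the positions, although the rate never requires them. Fourth, the results are asymptotic and exclude bounded degree. We report no experiments.

# Supplement

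## S1 Proofs

Constants $c,C>0$ do not depend on $n$ or $w$, and $n$ is large. For $q,q'\in[\epsilon,1-\epsilon]$ we have $\xi(1,q)=1/q$ and $\xi(0,q)=-\rho/(1-\rho q)$. Hence $\partial_q\xi=-\xi^2$ and $|\xi(a,q)|\le C(a+\rho)$. The ratio $\xi(a,q)/\xi(a,q')$ lies in $[c,C]$ and equals $1+O(|q-q'|)$. For $q,q'\in\mathcal X$,
$$\frac{P_{q'}(B)}{P_q(B)}=\prod_e\{1+(q'_e-q_e)\,\xi(B_e,q_e)\}.\tag{S1}$$

On $\Theta$, the Hessian of $L_w(q_\beta)/\rho$ lies between $\epsilon G$ and $CG$, and its third derivatives are bounded. For $w\in\mathcal W_n$ the first-order condition gives $\int g=0$. The gradient at any $\beta$ is $O(\|w-q_\beta\|_\infty)$. So if $\beta\in\operatorname{int}K$, then $\mathcal W_n$ contains a sup-norm ball of fixed radius around $q_\beta$.

We also use the inequality
$$|x+y|^2\ge(1-n^{-1/2})|x|^2-n^{1/2}|y|^2.\tag{S2}$$

**Lemma S1** (Dyadic averages). Let $w\in\mathcal W_n$ and let $\Phi$ be a fixed bounded symmetric vector-valued function. Define $H_\Phi$ and $g_\Phi$ by (1) with $\Phi$ in place of $F$. Put $\mu=\int g_\Phi$ and $Y_\Phi=(N\rho)^{-1}\sum_{i<j}\xi(A_{ij},q^\circ_{ij})\Phi_{ij}$.

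(a) $\mathbb EY_\Phi=\mu$ and
$$\operatorname{Var}Y_\Phi=\frac{H_\Phi-\rho\mu\mu^\top}{N\rho}+\frac{4(n-2)}{n(n-1)}\Big(\int g_\Phi g_\Phi^\top-\mu\mu^\top\Big).$$

(b) There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le Ce^{-cn^{1/3}}$ on which $Y_\Phi$, $Y_F$ and the empirical versions of $H_\Phi$ and $H$ at $q^\circ$ are within $Cn^{-1/3}$ of their means. On $\mathcal E$,
$$b:=\hat\beta-\beta^\circ=H^{-1}Y_F+O(n^{-1/3}|Y_F|),\qquad\hat H=H+O(n^{-1/3}).$$

*Proof.* Part (a) is the count of Papamichalis and Ruane (2025). The $N$ diagonal terms give the first summand. Each of the $2N(n-2)$ ordered adjacent pairs contributes $N^{-2}\operatorname{Var}g_\Phi(U_1)$, and disjoint pairs are independent.

For (b), each entry of each average has the form $(N\rho)^{-1}\sum f(A_{ij},U_i,U_j)$ with $|f(a,\cdot,\cdot)|\le C(a+\rho)$. Given $U$, Bernstein's inequality bounds the probability of a deviation $n^{-1/3}$ by $2\exp(-cN\rho n^{-2/3})$, and $N\rho\ge n$. The conditional mean is a $U$-statistic with bounded kernel, for which Hoeffding (1963) gives the bound $2\exp(-cn^{1/3})$.

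The negative log likelihood divided by $N\rho$ has gradient $-Y_F$ at $\beta^\circ$. On $\mathcal E$, the ratio bounds for $\xi$ show that its Hessian is at least $cG$ throughout $\Theta$ and equals $H+O(n^{-1/3}+|\beta-\beta^\circ|)$. Thus $|b|\le C|Y_F|\le Cn^{-1/3}$, and $\hat\beta$ is interior. Expanding its first-order condition gives the claims. ∎

In the upper bounds below all quantities are bounded by a power of $n$, so $\mathcal E^c$ contributes $o(n^{-2})$ to their expectations.

For the lower bounds let $\pi$ be a smooth compactly supported density with mean zero, variance one and finite Fisher information $I_\pi$. We can make $I_\pi$ arbitrarily close to one, by multiplying the normal density by the square of a wide smooth cutoff and standardizing.

**Lemma S2** (Hidden node effects). Let $t$ and $z_1,\dots,z_{n+m}$ be vectors with independent coordinates of law $\pi$. Generate both graphs with link probabilities $\rho\{\bar w_t+\psi^\top(z_i+z_j)\}$, where $\bar w_t$ and $\psi$ are symmetric functions of the positions and $\bar w_t$ is affine in $t$. Suppose that
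$$\bar w_t(x,y)+\psi(x,y)^\top\{z(x)+z(y)\}$$
belongs to $\mathcal W_n$ for all $t$ and all measurable $z(\cdot)$ with values in the supports. Let $\bar P_t$ be the law of $B$ given $(t,V)$. Put $\bar Q=\mathbb E[\bar P_t\mid U,A,V]$ and $\hat t=\mathbb E[t\mid U,A]$.

(a) For any measurable $\beta(t)\in\Theta$,
$$M\,R_{n,m}\ge\mathbb E\,\mathrm{KL}(\bar P_t\,\|\,\bar Q)-\mathbb E\,\mathrm{KL}(\bar P_t\,\|\,P_{q_{\beta(t)}}).$$

(b) Let $\nu(U)$ be a square-integrable direction in the space of $(t,z_1,\dots,z_n)$ whose $t$-component is a constant vector $\alpha$. Let $I_\nu$ be the expected Fisher information of $A$ in that direction. Then for every vector $\ell$,
$$(\ell^\top\alpha)^2\le\mathbb E\{\ell^\top(\hat t-t)\}^2\,\big(I_\pi\mathbb E|\nu|^2+I_\nu\big).$$

*Proof.* (a) Define a prior on $\mathcal W_n$ by drawing $t$ and giving $z(\cdot)$ independent values on $k$ equal intervals. The smallest prior average of $-\mathbb E\log Q(B)$ is the conditional entropy of $B$ given $(U,A,V)$. When no two positions share an interval, the conditional law of $(A,B)$ is the one in the lemma. Entropies are at most $M\log2$, so this minimum tends to $-\mathbb E\log\bar Q(B)$ as $k\to\infty$.

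Since $L_w$ is affine in $w$, the prior average of $ML_w(q^\circ)$ is at most $M\,\mathbb EL_{\bar w_t}(q_{\beta(t)})=-\mathbb E\log P_{q_{\beta(t)}}(B)$. Subtracting proves (a).

(b) This is the van Trees argument (Gill and Levit 1995). Let $Z$ be the derivative along $\nu$ of the log joint density of the parameters and $A$, given $U$. Integration by parts gives $\mathbb E[(\hat t-t)Z]=\alpha$. The prior and likelihood scores are orthogonal, so $\mathbb EZ^2=I_\pi\mathbb E|\nu|^2+I_\nu$. Apply Cauchy–Schwarz. ∎

For a bounded symmetric $\omega$ with values in some $\mathbb R^p$, define $\mathcal B_\omega:L_2([0,1];\mathbb R^p)\to\mathcal L$ by $(\mathcal B_\omega\chi)(x,y)=\omega(x,y)^\top\{\chi(x)+\chi(y)\}$. The operator $S\mathcal B_\omega$ has kernel $2\int s(x,y)\omega(x,y)^\top dy$, so
$$\|S\mathcal B_\omega\|_{\rm HS}^2=4\int k_sk_\omega.\tag{S3}$$

**Lemma S3** (Duality). For such $\omega$ and a finite vector $h=(h_a)$ of bounded elements of $\mathcal L$, let
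$$\Lambda(S;h,\omega)=\|S\|_{\rm HS}^2+\sum_a\big(\|h_a-Sh_a\|^2-\|h_a-\Pi h_a\|^2\big)+\gamma\int(2k_sk_\omega-k_\omega^2).$$
The minimum in (3) is attained, and $d_m(\beta)=\sup_{h,\omega}\inf_S\Lambda(S;h,\omega)$, the infimum being over all Hilbert–Schmidt operators. Moreover $d_m$ is lower semicontinuous in $\beta$.

*Proof.* Bounded functions are dense in $\mathcal L$. Hence the supremum of the sum over $h$ is $0$ if $S$ is feasible in (3), and $+\infty$ otherwise. The supremum of the integral over $\omega$ is $D(S)$. Indeed it is at most $D(S)$. For the reverse inequality, take for $\omega$ the first $p$ coordinates of $s\,\mathbf 1\{\|s\|\le\lambda\}$ in an orthonormal basis, and let $p\to\infty$ and then $\lambda\to\infty$.

We use the lopsided minimax theorem (Aubin and Ekeland 1984, Chapter 6). It applies to a function on a product of convex sets that is convex and lower semicontinuous in its first argument and concave in its second. If its sublevel sets in the first argument are compact for one value of the second, then $\min\sup=\sup\inf$.

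Here $\Lambda$ is a concave function of the pair $(\sum_ah_a\otimes h_a,\,k_\omega)$. These pairs form a convex cone, by scaling and concatenation. By (S3), $\Lambda$ is convex and continuous in $S$, hence weakly lower semicontinuous. At the zero pair its sublevel sets are balls, which are weakly compact. So the theorem applies.

Finally, $\inf_S\Lambda$ depends on $\beta$ only through the continuous terms $\|h_a-\Pi h_a\|^2$. A supremum of continuous functions is lower semicontinuous. ∎

**Lemma S4** (Finite smoothers). For $\beta\in K$ and $\eta>0$ there are a finite-dimensional space $\mathcal V\supset\mathcal T_\beta$ of bounded functions in $\mathcal L$ and an operator $S$ on $\mathcal V$ with the following properties. It fixes each element of $\mathcal T_\beta$, and $\|I-S\|_{\rm op}<1$ on $\mathcal V$. Extended by zero on $\mathcal V^\perp$, it satisfies $\|S\|_{\rm HS}^2+\gamma D(S)\le d_m(\beta)+\eta$.

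*Proof.* Feasibility in (3) is equivalent to $S\Pi=\Pi$ together with $\|I-S\|_{\rm op}\le1$. The latter says that $\|Sh\|^2\le2\langle Sh,h\rangle$ for all $h$.

Let $S$ solve (3). Let $E_j$ average over the dyadic squares of side $2^{-j}$, and put $J_j=\Pi+(I-\Pi)E_j(I-\Pi)$. This is a self-adjoint contraction. Its range $\mathcal V_j$ is finite-dimensional, contains $\mathcal T_\beta$ and consists of bounded functions. The operator $S_j=J_jSJ_j$ fixes $\mathcal T_\beta$ and has $\|S_j\|_{\rm HS}\le\|S\|_{\rm HS}$. It is feasible because
$$\|S_jh\|^2\le\|SJ_jh\|^2\le2\langle SJ_jh,J_jh\rangle=2\langle S_jh,h\rangle.$$

The quantity $D(S)^{1/4}$ is the $L_4(dx)$ norm of the Schatten 4-norm of $s_x:f\mapsto\int s(x,y)f(y)\,dy$. It therefore satisfies the triangle inequality, and $D(S'S)^{1/4}\le\|S'\|_{\rm op}D(S)^{1/4}$. Also $D(SE_j)\le D(S)$, since passing to $SE_j$ composes $s_x$ with a projection and averages over $x$. Now
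$$SJ_j=SE_j+\Pi(I-E_j)-\{(S-\Pi)E_j\Pi\}\Pi.$$
The kernel of the second term has coordinates $\phi-E_j\phi$, which are bounded and tend to zero almost everywhere. The factor in braces tends to $(S-\Pi)\Pi=0$ in operator norm. Hence $\limsup_jD(S_j)\le D(S)$.

Fix a large $j$ and take $(1-\lambda)S_j+\lambda I$ on $\mathcal V_j$, with $\lambda>0$ small. ∎

### Proof of Theorem 1

(i) On $\mathcal E$, Taylor's theorem and Lemma S1(b) give
$$L_w(\hat q)-L_w(q^\circ)=\tfrac\rho2\{1+O(n^{-1/3})\}\,Y_F^\top H^{-1}Y_F.$$
Take expectations using Lemma S1(a) with $\mu=0$. The same calculation gives
$$\rho\,\mathbb E|b|^2\le C(n^{-2}+\rho\kappa_1/n).\tag{S4}$$

(ii) The upper bound follows from (i), because $\kappa_1\le C$ and $n\rho\to\infty$.

For the lower bound fix $\beta\in\operatorname{int}K$ and a small constant $\tau>0$. Apply Lemma S2 with scalar $t$ and $z_i$, with $\bar w_t=q_\beta+\tau n^{-1/2}t$ and with $\psi=\tau$. Choose $q_{\beta(t)}=\bar w_t$. For $m=2$ the second divergence then vanishes, and $\bar Q=P_{\bar w_{\hat t}}$.

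The direction with $t$-component $1$ and every $z_i$-component $-1/(2\sqrt n)$ leaves the law of $A$ unchanged. So $\mathbb E(\hat t-t)^2\ge4/(5I_\pi)$. For Bernoulli means $p,p'\le\rho$ the divergence is at least $(\sqrt p-\sqrt{p'})^2\ge(p-p')^2/(4\rho)$. Therefore $R_{n,2}\ge\rho\tau^2/(5I_\pi n)$.

Given a forecast with independent dyads, average its link probability over the choice of dyad and over the other $m-2$ positions. This gives a forecast for $m=2$. By Jensen's inequality its regret is no larger under any truth. ∎

### Proof of Theorem 2

Write $\hat\xi_e=\xi(B_e,\hat q_e)$. By (S1) and the symmetry of $z$, we have $Q_{\hat\Sigma}/P_{\hat q}=1+X_2+X_4$, where
$$X_2=\frac1{n\rho}\sum_{\{e,e'\}}\hat\xi_e\hat\xi_{e'}F_e^\top\hat\Sigma F_{e'}$$
runs over pairs of distinct dyads. The remainder $X_4$ is a sum of products of at least four distinct $\hat\xi_e$, with coefficients $O\{(n\rho)^{-2}\}$.

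Given $(U,A,V)$, the $\hat\xi_e$ are independent and bounded, and $\mathbb E|\hat\xi_e|\le C\rho$. Hence
$$|X_2+X_4|\le C/(n\rho),\qquad\mathbb E(X_2+X_4)^2\le Cn^{-2},\qquad\mathbb E|X_4|\le Cn^{-2}.$$
It follows that $\mathbb E\log(Q_{\hat\Sigma}/P_{\hat q})=\mathbb EX_2+O(n^{-2})$.

Let $\hat g$ be $g$ with $\hat q$ in place of $q^\circ$, so that $\|\hat g-g\|_\infty\le C|b|$. Given $(U,A)$, an adjacent pair in the sum has mean $\rho^2\int\hat g^\top\hat\Sigma\hat g$. A disjoint pair has mean $\rho^2(\int\hat g)^\top\hat\Sigma(\int\hat g)=O(\rho^2|b|^2)$. With (S4),
$$r_w(Q_{\hat\Sigma})=r_w(P_{\hat q})-\frac{(m-2)\rho}n\,\mathbb E\int\hat g^\top\hat\Sigma\hat g+O(n^{-2}).\tag{S5}$$

(i) Combine (S5) with Theorem 1(i), using $\mathbb E|b|^2\to0$ and $n^{-2}=o(\rho/n)$.

(ii) By (S2) and Lemma S1(b),
$$\mathbb E\int\hat g^\top\hat H^{-1}\hat g\ge\{1-o(1)\}\kappa_1-Cn^{1/2}\,\mathbb E|b|^2.$$
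Together with (S4) and (S5), this gives, uniformly over $\mathcal W_n$,
$$r_w(Q_{a\hat H^{-1}})\le\{2-a(m-2)+o(1)\}\,\rho\kappa_1/n+Cn^{-2}.$$
If $a>\gamma$ the first term is eventually nonpositive.

For $a<\gamma$ we need truths with $\kappa_1$ bounded away from zero. Theorem 1 implies $\sup_{\mathcal W_n}\kappa_1\ge c$. Along the segment from $w$ to $q^\circ$, the minimizer $\beta^\circ$ is constant and $\kappa_1$ varies continuously to zero. So every sufficiently small positive constant is a value of $\kappa_1$ on $\mathcal W_n$, for all large $n$. Apply (i).

(iii) In both cases $\operatorname{tr}(\Sigma\Sigma_g)\le4\kappa_1^2$. Apply (i) to truths with $\kappa_1$ equal to a small constant below $1/\{4(m-2)\}$.

(iv) Let $m'>m$, and let $Q$ be a forecast for $m$ nodes with finite loss. For each $m$-subset $I$ of the $m'$ nodes, let $Q_I$ be its forecast of the induced graph $B_I$. Each dyad lies in exactly $j=\binom{m'-2}{m-2}$ of these subsets. For such an exact cover, the generalized Hölder inequality of Finner (1992) states that
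$$\sum_B\prod_IQ_I(B_I)^{1/j}\le\prod_I\Big\{\sum_{B_I}Q_I(B_I)\Big\}^{1/j}=1.$$
Normalizing the product therefore gives a forecast $Q'$ with $-\log Q'(B)\le-j^{-1}\sum_I\log Q_I(B_I)$. Since $\binom{m'}m\binom m2=j\binom{m'}2$, its regret is at most that of $Q$. ∎

### Proof of Theorem 3

*Lower bound.* Fix $\beta\in\operatorname{int}K$, and $h,\omega$ as in Lemma S3. Write $q=q_\beta$ and $v=v(q)$. Apply Lemma S2 to the link probabilities $\rho(q+\sqrt{v/\rho}\,f)$, where
$$f_{ij}=N^{-1/2}\,t^\top h_{ij}+\sqrt{\gamma/n}\;\omega_{ij}^\top(z_i+z_j).$$
The perturbation of $q$ is $O\{(n\rho)^{-1/2}\}$, so the membership condition holds. Let $\Pi_n$ project onto $\mathcal H/\sqrt v$, so that $\Pi_n\to\Pi$. Choose $\beta(t)\in\Theta$ by
$$q_{\beta(t)}=q+\sqrt{v/(N\rho)}\;\Pi_n(t^\top h).$$

Put $\zeta_e=\sqrt{v_e/\rho}\;\xi(B_e,q_e)$. Products of the $\zeta_e$ over distinct sets of dyads are orthonormal under $P_q$. By (S1),
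$$\frac{\bar P_t}{P_q}=\mathbb E_z\prod_e(1+f_e\zeta_e)=1+N^{-1/2}\sum_et^\top h_e\,\zeta_e+\frac\gamma n\sum_{e\sim e'}\omega_e^\top\omega_{e'}\,\zeta_e\zeta_{e'}+O(n^{-3/2}),$$
with the remainder measured in $L_2(P_q)$, uniformly in $(t,V)$. The ratio $\bar Q/P_q$ has the same expansion with $\hat t$ in place of $t$. The ratio $P_{q_{\beta(t)}}/P_q$ has it with $\Pi_n(t^\top h)$ in place of $t^\top h$ and without the sum over adjacent pairs.

All three ratios are uniformly $1+O\{(n\rho)^{-1/2}\}$. The divergence between any two of these laws is therefore $\frac12+o(1)$ times the squared $L_2(P_q)$ distance between their ratios. Average over $V$ and use $(m-2)\gamma^2/n^2\sim\gamma/N$. Lemma S2(a) becomes
$$2NR_{n,m}\ge\mathbb E\|(\hat t-t)^\top h\|^2-\sum_a\|h_a-\Pi h_a\|^2-\gamma\int k_\omega^2-o(1).\tag{S6}$$

To bound the first term, write $\mathcal B=\mathcal B_\omega$ and $\Gamma=I+\frac\gamma2\mathcal B\mathcal B^*$. Let $\mathsf h$ be the map $\alpha\mapsto\alpha^\top h$, and put $\mathcal I=\mathsf h^*\Gamma^{-1}\mathsf h$. Given $\alpha$, set $y=\Gamma^{-1}\mathsf h\alpha$ and $\chi=\frac\gamma2\mathcal B^*y$, so that $\mathsf h\alpha-\mathcal B\chi=y$.

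In Lemma S2(b) take $t$-component $\alpha$ and $z_i$-components $-\sqrt{n/(\gamma N)}\,\chi(U_i)$. The derivative of $f_{ij}$ in this direction is $N^{-1/2}y_{ij}$. The Fisher information of $A_{ij}$ for $f_{ij}$ is uniformly $1+o(1)$. Since $I_\pi\ge1$,
$$I_\pi\mathbb E|\nu|^2+I_\nu\le\{I_\pi+o(1)\}\big(|\alpha|^2+\tfrac2\gamma\|\chi\|^2+\|y\|^2\big)=\{I_\pi+o(1)\}\,\alpha^\top(I+\mathcal I)\alpha.$$
The choice $\alpha=(I+\mathcal I)^{-1}\ell$ gives $\mathbb E(\hat t-t)(\hat t-t)^\top\succeq(I+\mathcal I)^{-1}/\{I_\pi+o(1)\}$.

For $S=\mathsf h(I+\mathcal I)^{-1}\mathsf h^*\Gamma^{-1}$ we have $(I-S)\mathsf h=\mathsf h(I+\mathcal I)^{-1}$. Direct multiplication and (S3) then give
$$\operatorname{tr}\{\mathsf h(I+\mathcal I)^{-1}\mathsf h^*\}=\operatorname{tr}(S\Gamma S^*)+\|(I-S)\mathsf h\|_{\rm HS}^2=\|S\|_{\rm HS}^2+2\gamma\int k_sk_\omega+\sum_a\|h_a-Sh_a\|^2.$$
Insert this in (S6), let $n\to\infty$, and then let $I_\pi\to1$. We obtain $\liminf2NR_{n,m}\ge\inf_S\Lambda(S;h,\omega)$. By Lemma S3 the limit inferior is at least $\sup_{\operatorname{int}K}d_m$. By lower semicontinuity this equals $\bar d:=\sup_Kd_m$.

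*Upper bound.* Fix $\eta>0$. We construct a forecast for a weak $L_2$ neighborhood of each $w_0\in\mathcal X$, and then choose among finitely many of them. In Steps 1 and 2, limits are along an arbitrary sequence, or subsequence, of truths $w=w_n\in\mathcal W_n$ converging weakly to $w_0$.

*Step 1: limits outside the model.* Along any subsequence with $\beta^\circ\to\beta\in K$,
$$\frac{L_w(q^\circ)-L_w(w_0)}\rho=\int_{[0,1]^2}\int_{w_0}^{q^\circ}\frac{u-w}{u(1-\rho u)}\,du\ \longrightarrow\ \int_{[0,1]^2}\int_{w_0}^{q_\beta}\frac{u-w_0}{u(1-\rho_0u)}\,du.$$
The limit is positive unless $q_\beta=w_0$. So if $w_0\notin\{q_\beta:\beta\in K\}$, the forecast $P_{w_0}$ eventually has negative regret. If $w_0=q_{\beta_0}$ with $\beta_0\in K$, the left side is nonpositive, which forces $\beta^\circ\to\beta_0$.

*Step 2: limits in the model.* Let $w_0=q_{\beta_0}$, and take $\mathcal V$ and $S$ from Lemma S4 at $\beta_0$. Write $S$ as a matrix in an orthonormal basis $\varphi$ of $\mathcal V$, and put $\Phi=\sqrt{v_{\beta_0}}\,\varphi$. The span of $\Phi$ contains $\mathcal H$. So $q^\circ=\theta^{\circ\top}\Phi$ and $\hat q=\hat\theta^\top\Phi$ for vectors $\theta^\circ$ and $\hat\theta$ that are fixed by $S$. Set
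$$\tilde\theta=\hat\theta+\frac1{N\rho}\sum_{i<j}\xi(A_{ij},\hat q_{ij})\,S\Phi_{ij},$$
and let $\tilde q$ be $\tilde\theta^\top\Phi$ clipped to $[\epsilon,1-\epsilon]$. With $\tilde\xi_e=\xi(B_e,\tilde q_e)$, the forecast is
$$Q=\frac{P_{\tilde q}\,e^T}{\mathcal Z},\qquad T=\frac{(1+\eta)\gamma}{n\rho}\sum_{e\sim e'}\tilde\xi_e\tilde\xi_{e'}\,(S\Phi_e)^\top S\Phi_{e'},$$
where $\mathcal Z$ is the normalizing constant. Its regret is
$$r_w(Q)=\{\mathbb EL_w(\tilde q)-L_w(q^\circ)\}-M^{-1}\mathbb ET+M^{-1}\mathbb E\log\mathcal Z.$$
We bound the three terms in turn. Write $Y=Y_\Phi$ and $\kappa_S=\int|Sg_\Phi|^2$.

Weak convergence and $\beta^\circ\to\beta_0$ give $\mu\to0$ and
$$H_\Phi=\int\Big\{\frac w{(q^\circ)^2}+\frac{\rho(1-\rho w)}{(1-\rho q^\circ)^2}\Big\}\Phi\Phi^\top\ \to\ \int\frac{\Phi\Phi^\top}{v_{\beta_0}}=I.$$
The vector $Y_F$ is a fixed linear image of $Y$, so $|\hat\theta-\theta^\circ|\le C|Y|$ on $\mathcal E$. Expanding $\xi$ around $q^\circ$ gives, uniformly on $\mathcal E$,
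$$\tilde\theta-\theta^\circ=(\hat\theta-\theta^\circ)+S\{Y-(\hat\theta-\theta^\circ)+o(|Y|)\}=SY+o(|Y|).$$
In particular the clipping is inactive there. The function $L_w(\theta^\top\Phi)/\rho$ has gradient $-\mu$ and Hessian $H_\Phi$ at $\theta^\circ$. Hence
$$\mathbb EL_w(\tilde q)-L_w(q^\circ)=\frac\rho2\big\{|(I-S)\mu|^2-|\mu|^2+\operatorname{tr}\operatorname{Var}(SY)\big\}+o(\rho\,\mathbb E|Y|^2+n^{-2}).\tag{S7}$$

Let $\tilde g$ be $g_\Phi$ with $\tilde q$ in place of $q^\circ$. Then $M^{-1}\mathbb E[T\mid U,A]=(1+\eta)(2\rho/n)\int|S\tilde g|^2$, and $\|\tilde g-g_\Phi\|_\infty\le C|Y|$ on $\mathcal E$. By (S2),
$$M^{-1}\mathbb ET\ge\{1+\eta-o(1)\}\frac{2\rho\kappa_S}n-o(\rho\,\mathbb E|Y|^2).\tag{S8}$$

Under $P_{\tilde q}$ the $\tilde\xi_e$ are independent and centered, with variances $\rho/v(\tilde q_e)$. So $T$ is centered and its summands are orthogonal. Since $|T|\le C/(n\rho)$, we have $\log\mathcal Z\le\{\frac12+o(1)\}\mathbb E_{P_{\tilde q}}T^2$. On $\mathcal E$, $\Phi/\sqrt{v(\tilde q)}\to\varphi$ uniformly, and the kernel of $S$ has coordinates $S\varphi$. Averaging over $V$ gives
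$$M^{-1}\mathbb E\log\mathcal Z\le\frac{(1+\eta)^2\gamma D(S)+o(1)}{2N}.\tag{S9}$$

Because $\|I-S\|_{\rm op}<1$, we have $|(I-S)\mu|^2-|\mu|^2\le-c|\mu|^2$. For the same reason $S$ is invertible, so $\mathbb E|Y|^2\le|\mu|^2+C\operatorname{tr}\operatorname{Var}(SY)$. The errors $o(\rho\,\mathbb E|Y|^2)$ are therefore absorbed by the negative term and by a factor $1+o(1)$ on the variance. Lemma S1(a) gives
$$\frac\rho2\operatorname{tr}\operatorname{Var}(SY)\le\frac{\|S\|_{\rm HS}^2+o(1)}{2N}+\frac{2\rho\kappa_S}n.$$
When (S7)–(S9) are combined, the coefficient of $\kappa_S$ is eventually negative. Thus
$$\limsup2N\,r_w(Q)\le(1+\eta)^2(\bar d+\eta)=:d_\eta.$$

*Step 3: choosing a neighborhood.* Reserve $n_1=\lceil n^{3/4}\rceil$ nodes as a pilot, and compute the forecasts above from the graph induced on the other nodes. Steps 1 and 2 remain valid, because $(n-n_1)\rho\to\infty$ and $n_1=o(n)$. Each of these forecasts has regret at most a constant under every truth.

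The set $\mathcal X$ is weakly compact. Its weak topology is given by the metric $\Delta(w,w')=\sum_k2^{-k}|\int(w-w')f_k|$, where the $f_k\in\mathcal L$ are bounded by one and have dense span. Steps 1 and 2 hold along all sequences. So each $w_0$ has an open neighborhood on whose intersection with $\mathcal W_n$ its forecast satisfies $2Nr_w\le d_\eta+\eta$, for all large $n$. Take a finite subcover, and $\delta>0$ such that every $\Delta$-ball of radius $\delta$ lies in one of its members.

Estimate $\int wf_k$, for $k\le k_0$, by the average of $\rho^{-1}A_{ij}f_k(U_i,U_j)$ over pilot dyads. As in Lemma S1, these estimates reach any fixed accuracy outside an event of probability $Ce^{-c\sqrt n}$, since $n_1^2\rho\ge\sqrt n$. Let $\check w$ be the best match to them in a fixed finite net of $\mathcal X$. For $k_0$ large and the net fine, $\Delta(\check w,w)<\delta$ outside that event.

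Use the forecast of a member of the cover that contains the $\delta$-ball around $\check w$. The pilot is independent of the remaining data, so $\limsup2NR_{n,m}\le d_\eta+\eta$. Let $\eta\to0$. ∎

If $\Pi$ solves (3) for every $\beta\in K$, one can take $\mathcal V=\mathcal T_\beta$ and $S=I$. Applying the covering argument to $\mathbb E[w\mid F]$, with test functions of $F$, then gives an asymptotically minimax forecast that does not use the positions.

### Proof of Proposition 1

A feasible $S$ fixes $\mathcal T_\beta$. So it has at least $d$ singular values that are at least one, and $\|S\|_{\rm HS}^2=d+\|S(I-\Pi)\|_{\rm HS}^2$. With $s_x$ as in Lemma S4, we have $\int s_xs_x^*\,dx=SS^*$. Jensen's inequality gives
$$D(S)=\int\|s_xs_x^*\|_{\rm HS}^2\,dx\ge\|SS^*\|_{\rm HS}^2\ge d.$$
This proves the left inequality. The right one is the value at $S=\Pi$.

(i) Equality on the left forces the minimizer to be $\Pi$ and forces $\Omega$ to be constant. Since $\int\Omega=I_d$, that constant is $I_d$. Conversely, if $\Omega=I_d$ the two bounds coincide.

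(ii) Let $\mathcal B=\mathcal B_\phi$. Then $\mathcal B\mathcal B^*(\alpha^\top\phi)=2\alpha^\top\{\Omega(x)+\Omega(y)\}\phi$. The condition therefore says that $\mathcal B\mathcal B^*$ leaves $\mathcal T_\beta$ invariant, as in Kruskal's (1968) criterion for least squares.

If it holds, $\mathcal B\mathcal B^*$ commutes with $\Pi$. So $\|S\mathcal B\|_{\rm HS}^2\ge\|\Pi\mathcal B\|_{\rm HS}^2=4D(\Pi)$ for every feasible $S$. By (S3),
$$D(S)\ge2\int k_sk_\phi-\int k_\phi^2\ge D(\Pi),$$
and $\Pi$ is optimal.

If it fails, choose a unit $f\in\mathcal T_\beta$ with $(I-\Pi)\mathcal B\mathcal B^*f\ne0$. Let $f'$ be this bounded function, normalized. Let $S_\lambda$ agree with $\Pi$ on the orthogonal complement of $f'$, and set
$$S_\lambda f'=(\sin\lambda)f+(1-\cos\lambda)f'.$$
Then $\|h-S_\lambda h\|=\|h-\Pi h\|$ for all $h$, so $S_\lambda$ is feasible. Also $\|S_\lambda\|_{\rm HS}^2=d+O(\lambda^2)$. By (S3), the derivative of $D(S_\lambda)$ at zero is $\langle f',\mathcal B\mathcal B^*f\rangle>0$. A small negative $\lambda$ therefore improves on $\Pi$. ∎
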